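# The price of the sub-Gaussian condition number in selecting between multi-armed and linear contextual bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterji, Muthukumar and Bartlett asked for one algorithm that has logarithmic regret on multi-armed bandits and minimax regret on linear contextual bandits. Their bound in the linear model is $\widetilde O((\sqrt{\kappa d}+\sqrt K)\sqrt n)$, where $\kappa$ is the sub-Gaussian condition number of the contexts. We find the correct dependence on $\kappa$ when the law of the contexts may depend on the past. Suppose that $\kappa\le K\le d$ and that the contexts remain diverse after greedy selection. Then every algorithm suffers regret $\widetilde\Omega((\sqrt d+(\kappa d)^{3/8})\sqrt n)$. This rate is attained, up to an arbitrarily small power of $d$, together with logarithmic multi-armed regret. The condition number is therefore free up to $d^{1/3}$ and polynomially costly beyond. If diversity holds only before selection, regret $\Omega(K^{1/4}\sqrt{dn})$ is unavoidable even when $\kappa=2$.

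## 1 Introduction

A learner who repeatedly chooses among $K$ arms may not know whether its side information is relevant. Chatterji, Muthukumar and Bartlett [CMB20] formalized this with the rewards
$$g_{i,t}=\mu_i+\langle\theta^*,\alpha_{i,t}\rangle+\eta_{i,t},$$
where $\alpha_{i,t}\in\mathbb R^d$ is a context and $\theta^*$ may be zero. Their algorithm OSOM has regret $O(\sum_i\log n/\Delta_i)$ when $\theta^*=0$. For general $\theta^*$ they state the bound $\widetilde O((\sqrt{\kappa d}+\sqrt K)\sqrt n)$. Here $\kappa$ is the sub-Gaussian parameter of a context divided by the least eigenvalue of its covariance.

Even for isotropic contexts, $\kappa$ can be nearly as large as $d$. It could be mistaken for an artifact of the proof, since the minimax regret for exogenous contexts does not involve it [CLRS11]. However, the conditions in [CMB20] constrain conditional moments, and these leave the law of the contexts free to respond to earlier rewards. We ask:

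*How much regret does the sub-Gaussian condition number really cost?*

### 1.1 Our contributions

The analysis of OSOM needs the *played* contexts to be diverse. We first grant this, as Assumption 2 below. Theorem 2 then identifies the optimal rate as
$$\big(\sqrt d+(\kappa d)^{3/8}\big)\sqrt n$$
when the least eigenvalue is about $1/d$ and $\kappa\le K\le d$. So the factor $\sqrt{\kappa d}$ can be improved polynomially, but $\kappa$ cannot be removed. Nor can it be replaced by the ordinary condition number, because our hard contexts are exactly isotropic.

The exponent comes from hiding a reward gap $\varepsilon$ in one of $\kappa$ subspaces of dimension $d/\kappa$. Finding that subspace takes $\kappa\sqrt{d/\kappa}/\varepsilon^2$ rounds. The learner's uncertainty about $\theta^*$ suffices to hide a new one $\kappa d/(n\varepsilon^2)$ times. These searches fill the horizon when $n\varepsilon^2=(\kappa d)^{3/4}$.

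Theorem 3 shows that some assumption on the played contexts is necessary. Under the conditional moment conditions alone, no algorithm satisfies the bound stated for OSOM.

### 1.2 Related work

Model selection for linear contextual bandits has been studied under several diversity conditions [FKL19, GSR21, MK22]. Marinov and Zimmert [MZ21] prove impossibility results for general policy classes. Diversity after selection is a familiar condition in analyses of the greedy algorithm [KMR+18, SWB20, BBK21]. We know of no earlier lower bound in terms of $\kappa$.

The closest work is by Jin [Jin26]. For unrestricted history-dependent contexts, zero biases and $K\le d$, Jin shows that the minimax regret is $\widetilde\Theta(K^{1/4}\sqrt{dn})$. We borrow Jin's scheme of planting a new problem in each phase and budgeting the trace of a Gaussian posterior precision. Jin's instances repeat one menu throughout a phase, so they satisfy neither of our assumptions. We hide a subspace instead of an action, and this produces the new exponent. For $K=d$ and $\kappa=d^a$ with $0<a<1$, our upper bound is polynomially smaller than both Jin's and that of [CMB20].

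The $\sqrt{\text{dimension}}$ cost of detecting a linear signal appears in [ITV10, KV18], and for adaptive sampling in [KVB20]. Our switching test is of the type used in [KV18, FKL19]. The algorithm also uses matrix multiplicative updates [TRW05, War07] and a variant of the decorrelation method of [DMST18]. Lemma 10 starts from the known fact that derivatives of a Gaussian posterior mean are posterior cumulants [DPS23], which is also familiar from stochastic localization [Eld13].

## 2 Problem statement

**Notation and definitions.** We write $\|z\|_V^2=z^\top Vz$, and $\mathbf 1_i$ for the $i$th coordinate vector. A vector $x$ is $\rho$-sub-Gaussian if $\mathbb E\exp\langle v,x\rangle\le\exp(\rho\|v\|^2/2)$ for all $v$. The constants $c,C$ are absolute, $C_k$ depends only on $k$, and all three may change from line to line. The standard tools (T1)–(T5) are stated in Appendix B.

### 2.1 Setup

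Let $2\le K\le d$. In round $t\le n$ the learner sees $\alpha_{1,t},\dots,\alpha_{K,t}$, chooses $A_t$, and observes $g_t=g_{A_t,t}$. We have $|\mu_i|\le1$ and $\|\theta^*\|\le1$. The noise is $N(0,1)$, independent of everything drawn before it. We write $\mathbb E_{t-1}$ for expectation given the first $t-1$ rounds.

**Simple model.** Here $\theta^*=0$. With $\Delta_i=\max_j\mu_j-\mu_i$, the regret is $R_n^s=\sum_t\Delta_{A_t}$.

**Complex model.** Here $\theta^*$ is arbitrary, and
$$R^c_n=\sum_t\Big[\max_i\big(\mu_i+\langle\theta^*,\alpha_{i,t}\rangle\big)-\mu_{A_t}-\langle\theta^*,\alpha_{A_t,t}\rangle\Big].$$

**Assumption 1.** Given the past, the $K$ contexts are independent, lie in the unit ball, have mean zero and a fixed covariance $\Sigma_c\succeq\rho_{\min}I$, and are $\rho_{\max}$-sub-Gaussian with $\rho_{\max}\le1$.

These are the conditions of [CMB20]. That paper also calls the contexts independent of the past, but it goes on to describe exogenous contexts as a special case. We use the conditional conditions as the definition. Our lower bounds rely on this reading.

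**Assumption 2.** For all $m,m'\in\mathbb R^K$ and $w,v\in\mathbb R^d$, the first maximizer $a$ of $m_i+\langle w,\alpha_{i,t}\rangle$ satisfies
$$\mathbb E_{t-1}\big(m'_a+\langle v,\alpha_{a,t}\rangle\big)^2\ge\rho_{\min}\|v\|^2 .$$

Put $\kappa=\rho_{\max}/\rho_{\min}$ and $B=1/\rho_{\min}$, so that $d\le B$ and $\kappa\le B$. The learner knows $n,\rho_{\min},\rho_{\max}$. An *instance* consists of $\mu$, $\theta^*$ and a rule that maps the past to the law of the next contexts.

## 3 Construction of hard instances

All biases in this section are zero, $d$ is larger than an absolute constant, and $n\ge d^8$. Fix integers $p,M,D$ with $MD\le q:=\lfloor p/2\rfloor$. A *frame* is a tuple $U=(U_1,\dots,U_M)$ of orthogonal $D$-dimensional subspaces of $\mathbb R^p$, called blocks. Let $\Pi_b$ be the projection onto $U_b$.

Given a frame, each arm independently receives a vector $x\in\mathbb R^p$ from one of the following laws. The unknown parameter is $\theta\in\mathbb R^p$.

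**Family I** ($p=d$, $D=\lfloor q/M\rfloor$, $M\le K$). For each $b$, with probability $D/d$, let $z$ be uniform on the unit sphere of $U_b$. With the remaining probability, let $z$ be uniform on the unit sphere of $(\bigoplus_bU_b)^\perp$. Let $\xi$ be an independent uniform unit vector. Set
$$\alpha=x=(z+\xi)/2,\qquad\theta^*=\theta.$$
Every arm in this family is called *live*.

**Family II** ($p=d-1$, $D=1$, $M=\lfloor K/4\rfloor$). Draw a uniform sign $s$.

- If $s=1$, the arm is *live*, and $x$ is a uniform unit vector in a uniformly chosen block.
- If $s=-1$, then $x=(2I-M^{-1}\sum_b\Pi_b)^{1/2}\zeta$. Here $\zeta$ has independent uniform $\pm1$ coordinates in an orthonormal basis containing the block directions.

Set $\alpha=(s,x)/\sqrt{2d}$ and $\theta^*=(1/2,\sqrt{2d}\,\theta)$. The mean reward is then $s/(2\sqrt{2d})+\langle x,\theta\rangle$.

In both families $\|x\|^2\le2p$, and the law of $x$ is invariant under orthogonal maps of any one block.

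**Lemma 1.** *There is an absolute $c_0>0$ such that, for every frame:*

*(a) Family I satisfies Assumptions 1 and 2 with $\Sigma_c=I/(2d)$, $\rho_{\min}=c_0/(d\log d)$ and $\rho_{\max}=1/(2D)\le3M/d$. The law $\alpha=\xi/2$ satisfies them with the same $\rho_{\min}$ and with $\rho_{\max}=1/(4d)$.*

*(b) Family II satisfies Assumption 1 with $\Sigma_c=I/(2d)$ and $\kappa=2$.*

The proof is in Appendix A. To choose the frames, take large constants $C_0$ and then $C_1$, and define
$$L=\min\{D,C_0\log d\},\qquad J=\Big\lceil\frac{C_1p\sqrt L}{M^{1/2}D^{3/4}}\Big\rceil,\qquad\tau=\lfloor n/J\rfloor,$$
$$\beta=\frac{pq}{24nJD}\asymp\frac pn\Big(\frac M{L\sqrt D}\Big)^{1/2}.\tag{1}$$
There are $J$ phases of $\tau$ rounds, each with its own frame. Leftover rounds reuse the last frame.

Write $x_t$ for the played vector. *Overflow* occurs in the first round in which $\sum\|x_t\|^2$, taken over the current phase, exceeds $2\tau$. It never occurs in Family I. Let $\tilde x_t=x_t$ before overflow, and $\tilde x_t=0$ from that round on.

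Draw $\theta\sim N(0,(p/n)I)$. Let $\mathcal G_j$ be generated by the learner's random bits, the environment's draws for earlier phases, and the interaction before phase $j$, cut off just before the reward of the overflow round. We maintain the invariant
$$\theta\mid\mathcal G_j\sim N(m_j,S_j),\qquad\operatorname{tr}S_j^{-1}\le6n.$$
Let $P_j$ project onto the top $q$ eigenvectors of $S_j$. The invariant gives $S_j\succeq\frac p{12n}P_j=2J\frac{\beta D}qP_j$. We can therefore decompose $\theta=h+(\theta-h)$ into conditionally independent Gaussians, where
$$h\sim N\big(0,\tfrac{\beta D}qP_j\big),\qquad\operatorname{Cov}(\theta-h\mid\mathcal G_j)\succeq\big(1-\tfrac1{2J}\big)S_j .$$

Realize $h$ as follows. Draw its length, a uniformly random frame $U$ in the range of $P_j$, and a uniform index $b^*\in[M]$, all independently. Then give $h$ a uniform direction in $U_{b^*}$. Rotation invariance shows that $h$ has the required law. The environment samples $(h,b^*,U)$ from its conditional law given $\theta$, and uses $U$ throughout phase $j$.

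Given $(h,b^*,U)$, each reward is a linear Gaussian observation of $\theta-h$. The posterior thus stays Gaussian, and
$$\operatorname{tr}S_{j+1}^{-1}\le(1-\tfrac1{2J})^{-1}\operatorname{tr}S_j^{-1}+2\tau.$$
Since $\operatorname{tr}S_1^{-1}=n$ and $(1-\frac1{2J})^{-J}\le2$, the invariant persists.

Once $\theta$ and the random seed of this sampling are fixed, each frame is a deterministic function of the past. So each seed, with each $\theta$ for which $\|\theta^*\|\le1$, defines an instance covered by Lemma 1.

## 4 Algorithm and main results

The algorithm runs UCB until it detects $\theta^*\ne0$. It then learns a predictor $w$ together with a matrix $V$, where $\|z\|_V$ estimates the size of the prediction error at $z$. These widths need not be valid. They are enlarged where the data reveal a large error, and reduced along the played contexts.

Let $\ell=\log n$, and fix an even $k\ge4$. For the algorithm and its analysis we rescale to $x_{i,t}=\sqrt B\,\alpha_{i,t}$ and $\theta=\theta^*/\sqrt B$, and we redefine $J$ and $\tau$. With $c_k\le1$ from Lemma 8, set
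$$\bar\kappa=\max\{\kappa,B^{1/3}\},\quad J=\lceil(\bar\kappa B)^{1/4}\rceil,\quad\Lambda=C_k\bar\kappa B^{8/k},\quad\Theta=B^{2/(k-1)},\quad\Gamma=2\Theta\sqrt{2/c_k}.$$
A quantity with the single subscript $t$ refers to the played arm.

**Algorithm 1.**

*Stage 1.* Play UCB, ignoring the contexts, with bonus $C\sqrt{\ell/T}$ for an arm pulled $T$ times. Let $\hat\Sigma$ be the empirical second moment of the first $m_0=\lceil\sqrt n\rceil$ played contexts. For $m=m_0,2m_0,4m_0,\dots$, average $\hat\Sigma^{-1/2}\alpha_tg_t$ over each of the next two stretches of $m$ rounds, obtaining $u$ and $u'$. Move to Stage 2 if $\langle u,u'\rangle>\omega_m\|u\|$, where $\omega_m=C\ell/\sqrt m$.

*Stage 2.* Discard all data. Suppose that $n'>4\sqrt n$ rounds remain; otherwise play arbitrarily. Cut these rounds at the times $\lfloor n'/2^m\rfloor$, so that the first piece has length between $\sqrt n$ and $3\sqrt n$. In that piece play the arms cyclically, and let $\mu^\circ$ be the vector of average rewards. Each later piece is an *epoch*. In an epoch of length $N$, do the following.

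1. Run ridge regression on the features $\phi_t=(x_t,\mathbf 1_{A_t})$ of the earlier rounds. Let $w^\circ$ be the first $d$ coordinates of the estimate, and put $r^2=CB\ell/N$.

2. Form $2J$ phases of $\tau=\lfloor N/(2J)\rfloor$ rounds, and play arm 1 in the leftover rounds. Odd and even phases keep separate states $(w,W)$, both starting at $(w^\circ,\frac{r^2}{d+1}I_{d+1})$. For the current state define
$$\mathsf Lz=(z,\langle z,w^\circ-w\rangle/r),\qquad V=\mathsf L^\top W\mathsf L.$$

3. In round $t$, suppose arm $i$ has been pulled $T_i$ times in Stage 2, with average context $\bar x_i$ and average reward $\bar g_i$. Put $\delta_{i,t}=C\sqrt{\ell/T_i}$ and
$$(z_{i,t},o_{i,t})=\begin{cases}(x_{i,t}-\bar x_i,\ \bar g_i)&\text{if }T_i\ge N/B^2,\\(x_{i,t},\ \bar g_i-\langle\bar x_i,w^\circ\rangle)&\text{otherwise.}\end{cases}$$
Let $c_{i,t}=\Gamma\|z_{i,t}\|_V+\delta_{i,t}$. Toss a fair coin. On heads play the first maximizer of $o_{i,t}+\langle z_{i,t},w\rangle$. On tails play a maximizer of $o_{i,t}+\langle z_{i,t},w\rangle+c_{i,t}$.

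4. After the phase, let $F=\tau^{-1}\sum_tz_tz_t^\top$, and let $Q$ be the empirical law of all $K\tau$ vectors $z_{i,t}$. Compute $y$ from the *following* phase by Lemma 7, and $G$ from $(Q,V,y-w)$ by Lemma 8. Use $G=0$ for the last phase, or if $Q$ violates (4) below. Before this state is used again, update
$$\log W\leftarrow\log W+\frac{\mathsf L(G-F)\mathsf L^\top}{8\Lambda},\qquad w\leftarrow\operatorname{Proj}\Big(w+\frac1{\Lambda\tau}\sum_tz_t\big(g_t-o_t-\langle z_t,w\rangle\big)\Big).$$
The projection is onto the ball of radius $r$ around $w^\circ$.

**Theorem 2.**

*(a) Let $C\log d\le\kappa\le K\le d$ and $n\ge d^8$. For every algorithm there is an instance satisfying Assumptions 1 and 2, with $\rho_{\min}=c_0/(d\log d)$, $\rho_{\max}=\kappa\rho_{\min}$, zero biases and $\Sigma_c$ a multiple of $I$, on which*
$$\mathbb ER_n^c\ge c\Big(\sqrt d+\frac{(\kappa d)^{3/8}}{\log^2d}\Big)\sqrt n .$$

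*(b) For every $\gamma>0$ there are $k$ and $C_\gamma$ with the following property. Under Assumptions 1 and 2, if $n\ge B^{C_\gamma}$, Algorithm 1 satisfies*
$$\mathbb ER^s_n\le1+C\sum_{i:\Delta_i>0}\frac{\log n}{\Delta_i}$$
*in the simple model, and*
$$\mathbb ER_n^c\le C_\gamma B^\gamma(\log n)^C\big(\sqrt B+(\kappa B)^{3/8}\big)\sqrt n$$
*in the complex model.*

In part (a) we have $B=O(d\log d)$, so the exponents in the two parts agree. Part (a) asks nothing of the algorithm in the simple model. Logarithmic regret there therefore costs nothing at the level of exponents.

**Theorem 3.** *Let $C\log d\le K\le d$ and $n\ge d^8$. For every algorithm there is an instance satisfying Assumption 1, with zero biases, $\Sigma_c=I/(2d)$ and $\kappa=2$, on which $R_n^c\ge cK^{1/4}\sqrt{dn}$ with probability at least $1/2$.*

Take $K=d$ and let $n$ be a large power of $d$. This lower bound then exceeds the bound of [CMB20, Theorem 3(b)] by a factor $d^{1/4-o(1)}$. That statement therefore fails under the conditional reading of its hypotheses. Its proof assigns the covariance $\Sigma_c$ to the played context (Lemma 7 there), although after the switch the arm is chosen by looking at the contexts. For zero biases, Theorem 3 matches the assumption-free upper bound of [Jin26] up to logarithms.

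## 5 Analysis

We first prove the two lower bounds. We then analyze Algorithm 1 under each model.

### 5.1 Regret on the hard instances

The first lemma says that a phase ends before the learner finds the planted block.

**Lemma 4.** *In each phase, with probability at least $0.95$,*
$$\beta D/2\le\|h\|^2\le2\beta D\qquad\text{and}\qquad\sum_t|\langle\tilde x_t,h\rangle|\le C\tau\sqrt{\beta L/M}.$$

**Proof.** The bounds on $\|h\|$ hold with probability $0.99$, because $q$ is large. Condition on $\mathcal G_j$, $\theta-h$, $U$ and a value of $\|h\|$ in this range. We may assume that overflow has not yet occurred. Now $b^*$ is uniform, $h$ is uniform on a sphere in $U_{b^*}$, and observing a reward amounts to observing $\langle x_t,h\rangle+\eta_t$.

Let $\mathbb P_b$ be the law of the phase when $b^*=b$. Let $\mathbb P_0$ be the law when the term $\langle x_t,h\rangle$ is deleted from the rewards. Put $T=200\tau/M$, and let $\mathcal O_b$ be the event $\sum_t\|\Pi_b\tilde x_t\|^2>T$. Since $\sum_t\|\tilde x_t\|^2\le2\tau$,
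$$\frac1M\sum_b\mathbb P_0(\mathcal O_b)\le0.01 .$$

Fix $b$. Stop the experiment just before the reward of the first round in which $\mathcal O_b$ or overflow occurs. Let $a_t=\Pi_b\tilde x_t$ before that round, and $a_t=0$ from then on. Then $\sum_t\|a_t\|^2\le T$.

**Step (i)** *(Choosing among $K$ arms gives little alignment).* Let $v_t\in U_b$ be determined by $h$ and the rounds before $t$. We claim that
$$\mathbb E_b\sum_t\langle a_t,v_t\rangle^2\le\frac{2LT}D\,\mathbb E_b\max_t\|v_t\|^2.\tag{2}$$
If $L=D$, this is Cauchy–Schwarz. Otherwise, use that each $\Pi_bx_{i,t}$ has a uniform direction in $U_b$. By (T5), outside an event of probability $2Kd^{-C_0/2}$, all arms satisfy
$$\langle x_{i,t},v_t\rangle^2\le\tfrac LD\|\Pi_bx_{i,t}\|^2\|v_t\|^2.$$
The exceptional event contributes at most $\|v_t\|^2/p$ per round. Since $\tau/p\le T/D$, summing gives (2).

**Step (ii)** *(The posterior mean stays small).* Let $\hat h_t$ be the posterior mean of $h$ under $\mathbb P_b$ after $t$ rounds of the stopped experiment. By (2), the mutual information between $h$ and that experiment is at most
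$$\tfrac12\mathbb E_b\sum_t\langle a_t,h\rangle^2\le2LT\beta.$$
The prior of $h$ is $2\beta$-sub-Gaussian, so (T5) gives $\mathbb E_b\|\hat h_\tau\|^2\le8LT\beta^2$. Doob's inequality then gives $\mathbb E_b\max_t\|\hat h_t\|^2\le32LT\beta^2$.

**Step (iii)** *(The block is not detected).* Let $h',h''$ be independent posterior draws before the reward of round $t$. The predictive law of the observation has $\chi^2$-divergence from $N(0,1)$ equal to
$$\mathbb E\exp(\langle a_t,h'\rangle\langle a_t,h''\rangle)-1\le\langle a_t,\hat h_{t-1}\rangle^2+(4p\beta D)^2 .$$
Here we used $\langle a_t,h'\rangle^2\le4p\beta D\le1$, and $\exp(x)\le1+x+x^2$ for $|x|\le1$. By the chain rule, (2) and Step (ii), the stopped experiments satisfy
$$\mathrm{KL}(\mathbb P_b\|\mathbb P_0)\le\frac{64L^2T^2\beta^2}D+\frac{p^6}n.$$
From (1) we have $\beta T\le5\sqrt D/(C_1^2L)$. So for large $C_1$, Pinsker's inequality gives $\mathbb P_b(\mathcal O_b)\le\mathbb P_0(\mathcal O_b)+0.01$. Hence $\mathcal O_{b^*}$ has probability at most $0.02$.

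Take $b=b^*$. Off $\mathcal O_{b^*}$ we have $\langle\tilde x_t,h\rangle=\langle a_t,h\rangle$. By (2) and Markov's inequality, $\sum_t\langle a_t,h\rangle^2\le400LT\beta$ with probability $0.99$. Cauchy–Schwarz completes the proof. ∎

**Lemma 5.** *Suppose that*
$$M\ge C_2L\sqrt D\log^2K\tag{3}$$
*for a large constant $C_2$. For Family II, suppose also that $K\ge C\log d$. Then for every algorithm, some instance of the family has $R_n^c\ge cn\sqrt\beta$ with probability at least $1/2$.*

**Proof.** Let $\mathcal N$ be the event $\|\theta\|\le1/(16d)$. It has probability at least $0.99$ and implies $\|\theta^*\|\le1$. On $\mathcal N$, in Family II, every live arm beats every non-live arm by at least $1/(2\sqrt{2d})$.

Let $Z_t$ indicate that some live arm has $\langle x_{i,t},h\rangle\ge\sqrt\beta/6$. Let $Y_t=\max_{i\text{ live}}|\langle x_{i,t},\theta-h\rangle|$, with $Y_t=0$ if no arm is live. On $\mathcal N$, the regret of round $t$ is nonnegative and at least
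$$Z_t\sqrt\beta/6-|\langle x_t,h\rangle|-2Y_t .$$

Given $(h,U)$ with $\|h\|^2\ge\beta D/2$, each arm triggers $Z_t$ with probability at least $c/M$, by (T5). As $K\ge M$, we get $\sum_tZ_t\ge c\tau$ over the phase with probability $0.99$.

Given $\mathcal G_j$, each live vector is $(1/q)$-sub-Gaussian and independent of $\theta-h$. Also $\mathbb E\|\theta-h\|\le2p/\sqrt n$. By Markov's inequality, $\sum_tY_t\le C\tau\sqrt{p\log K/n}$ with probability $0.99$.

By (1) and (3), this bound and the bound of Lemma 4 are arbitrarily small multiples of $\tau\sqrt\beta$ when $C_2$ is large. All these estimates hold in a given phase with probability at least $0.9$. So with probability at least $0.8$ they hold in at least half of the phases. If in addition $\mathcal N$ holds and there is no overflow, the regret is at least $cn\sqrt\beta$.

It remains to treat overflow in Family II. A round has no live arm with probability $2^{-K}$. By Markov's inequality and a union bound, with probability $0.99$ every phase has at most $\tau/(4p)$ such rounds. Overflow requires more than $\tau/(2p)$ plays of non-live arms in one phase. It therefore costs at least $\tau/(8p\sqrt{2d})\ge cn\sqrt\beta$, since $n\ge d^8$.

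Thus $\mathcal N$ and the regret bound hold together with probability at least $1/2$. By averaging, the same is true for some fixed seed and some fixed $\theta$ satisfying $\mathcal N$. ∎

**Proof of Theorem 3.** In Family II we have $L=D=1$ and $M=\lfloor K/4\rfloor$. So (3) holds and $n\sqrt\beta\asymp K^{1/4}\sqrt{dn}$. Apply Lemmas 1(b) and 5. ∎

**Proof of Part (a) of Theorem 2.** We first prove the bound $c\sqrt{dn}$. Use independent contexts $\xi/2$ and the prior $\theta^*\sim N(0,\frac d{9n}I)$. The posterior precision always has trace at most $10n$, so the posterior covariance has trace at least $d^2/(10n)$. Hence the posterior mean $\hat\theta_t$ satisfies $\mathbb E\|\hat\theta_t\|^2\le d^2/(90n)$. On the other hand, $\mathbb E\|\theta^*\|\ge d/(4\sqrt n)$.

By rotation invariance, $\mathbb E\max_i\langle\alpha_i,v\rangle=\chi\|v\|$ for some $\chi\ge c/\sqrt d$. The Bayes regret of each round is therefore at least
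$$\chi\big(\mathbb E\|\theta^*\|-\mathbb E\|\hat\theta_{t-1}\|\big)\ge c\sqrt{d/n}.$$
The event $\|\theta^*\|>1$ contributes at most $1$ in total, by a Gaussian tail bound.

Next take Family I with $M=\lfloor c_0\kappa/(3\log d)\rfloor$, which is admissible by Lemma 1(a). If (3) holds, Lemma 5 and $D\asymp d/M$ give expected regret at least
$$c(\kappa d)^{3/8}(\log d)^{-5/8}\sqrt n .$$
If (3) fails, then $\kappa\le Cd^{1/3}\log^3d$, and the claim follows from the bound $c\sqrt{dn}$. ∎

### 5.2 Regret under the simple model

From now on $n$ exceeds a sufficiently large power of $B$, depending on $k$.

**Lemma 6.** *With probability at least $1-n^{-2}$, the following hold in Stage 1.*

- *We have $\sum_t\Delta_{A_t}\le C\min\{\sum_{i:\Delta_i>0}\ell/\Delta_i,\sqrt{Kn\ell}\}$.*
- *If $\theta^*=0$, the algorithm never switches.*
- *If $\theta^*\neq0$, the stage lasts at most $C\sqrt n+C\ell^2\sqrt d/(\rho_{\min}\|\theta^*\|^2)$ rounds.*

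**Proof.** The arm does not depend on the current contexts, so $g_t-\mu_{A_t}$ is conditionally $2$-sub-Gaussian. The first claim is then the usual UCB bound [ACF02, AYPS11].

By (T1) we may assume $\Sigma_c/2\preceq\hat\Sigma\preceq2\Sigma_c$. The terms being averaged have conditional mean $f=\hat\Sigma^{-1/2}\Sigma_c\theta^*$, and conditional variance at most $10$ in every direction. Truncate the noise at $C\sqrt\ell$ and apply (T2). We may then assume that $u-f$ is at most $\omega_m$ in absolute value along each coordinate and along $f$. We may assume the same for $u'-f$ along $u$.

If $f=0$, the test never fires. In general, if it does not fire at $m$, then
$$\|f\|^2-\omega_m\|f\|\le\langle u,f\rangle\le2\omega_m\|u\|\le2\omega_m(\|f\|+\omega_m\sqrt d).$$
This gives $\|f\|\le5\omega_md^{1/4}$. The last claim follows because $\|f\|^2\ge\rho_{\min}\|\theta^*\|^2/2$. ∎

The first two claims prove the simple-model bound in Theorem 2(b).

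### 5.3 Regret under the complex model

Write $a\lessapprox b$ for $a\le C_k\ell^CB^{C/k}b$. Within an epoch put $\varepsilon^2=\sqrt{\bar\kappa B}/\tau$. Within a phase put $e=\theta-w$. Let $n_0=\lceil CB^6\ell\rceil$. We define $\mathcal E$ to be the event that the following hold throughout Stage 2.

- **(E1)** Over any $n_0$ consecutive rounds, $\sum_t(\langle x_t,v\rangle+m_{A_t})^2\ge n_0\|v\|^2/4$ for all $v,m$.
- **(E2)** Over any interval of at least $n^{1/4}$ rounds, the average of $\langle x_{i,t},v\rangle^k$ over $i$ and $t$ is at most $(C_k\bar\kappa\|v\|^2)^{k/2}$ for all $v$.
- **(E3)** In each epoch $\|w^\circ-\theta\|\le r$. Also $\|\mu^\circ-\mu\|^2\le CB^2\ell/\sqrt n$. The average noise in the first $T$ pulls of any arm is at most $C\sqrt{\ell/T}$ in absolute value.
- **(E4)** In each phase, $\|\sum_tz_t\eta_t\|^2\le CB\ell^2\tau$ and $|\sum_t\langle z_t,e\rangle\eta_t|\le\tau e^\top Fe/8+C\ell$.

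We check that $\mathbb P(\mathcal E)\ge1-n^{-2}$. In (E1), each summand has conditional mean at least $\|v\|^2/2$, by Assumption 2. It suffices to consider $|m_i|\le\sqrt B\|v\|$, since the minimum over $m$ is attained there. So (E1) follows from (T1) applied to $\sum\phi_t\phi_t^\top$. Applying (T1) to the tensors $x_{i,t}^{\otimes k}$ gives (E2).

The first part of (E3) follows from (T3) and (E1), and the other parts are scalar sub-Gaussian bounds. The first part of (E4) follows from (T1) with truncated noise, and the second from the Gaussian exponential martingale.

Two consequences of $\mathcal E$ will be used. First, if $T_i\ge N/B^2$, then (E2) and Jensen's inequality give $\|\bar x_i\|^k\le2B^3(C_k\bar\kappa)^{k/2}$. Also $v^\top Fv\le K^{2/k}\|\langle z,v\rangle\|^2_{L_k(Q)}$. By the choice of $\Lambda$, every phase therefore has $F\preceq\frac\Lambda2I$ and
$$\|z\|^2\le4B\ \text{ on the support of }Q,\qquad\|\langle z,v\rangle\|_{L_k(Q)}^2\le\Lambda\|v\|^2\ \text{ for all }v.\tag{4}$$
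Second, if $T_i<N/B^2$, then $|\langle\bar x_i,w^\circ-\theta\rangle|\le r\sqrt B\le C\sqrt{\ell/T_i}$. Hence in both cases of step 3,
$$|\mu_i+\langle x_{i,t},\theta\rangle-o_{i,t}-\langle z_{i,t},\theta\rangle|\le\delta_{i,t},\qquad\sum_t\delta_t^2\le CK\ell^2.\tag{5}$$

The next two lemmas supply step 4, and are proved in Appendix A. The first turns adaptively collected data into a nearly Gaussian observation of $\theta$.

**Lemma 7.** *Let $\sigma^2=C/\tau$. From the data of one phase the learner can compute a vector $y$ with the following property. Conditionally on the start of that phase, every Borel set $\mathcal B$ satisfies*
$$\mathbb P(\{y\in\mathcal B\}\cap\mathcal E)\le2\,N(\theta,\sigma^2I)(\mathcal B)^{1/2}.$$

The second lemma is the main step. It locates errors of size $\varepsilon$, although $y$ predicts the value at a single context only to within about $\sqrt{B/\tau}$. For $s\in\{2^{-m}:0\le m\le\lceil\log_2n\rceil\}$, define
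$$R_s(e)=\big\|\langle z,e\rangle\,\mathbb I\{\|z\|_V\le s\}\big\|_{L_k(Q)}.$$

**Lemma 8.** *Let $Q$ satisfy (4) and let $V\succeq0$. There are $c_k\in(0,1]$ depending only on $k$, a number $\varepsilon'\lessapprox\varepsilon$, and a randomized rule mapping a vector to a matrix $0\preceq G\preceq\Lambda I$, with the following property. If $\|e\|\le2r$ and the input has law $N(e,\sigma^2I)$, then with probability at least $1-n^{-8}$,*
$$e^\top Ge-2\operatorname{tr}(GV)\ge c_kX^2-\varepsilon'^2,\qquad\text{where }X^2=\max_s\big(R_s(e)^2-2s^2/c_k\big)_+.\tag{6}$$

**Lemma 9.** *The expected regret of an epoch of length $N$ is $\lessapprox(\bar\kappa B)^{3/8}\sqrt N$.*

**Proof.** By Lemmas 7 and 8, with probability at least $1-3n^{-2}$, the event $\mathcal E$ holds and (6) holds in every phase but the last. We work on this event until Step (iv). In the last phase we use $G=0$ and $X^2\le4\Lambda r^2$.

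Sums over $j$ run over the $J$ phases of one parity. Since $B^{1/3}\le\bar\kappa\le B$ and $K\le B$,
$$\Lambda r^2+\frac K\tau+\frac{JB}{\bar\kappa\tau}\lessapprox J\varepsilon^2.\tag{7}$$

**Step (i)** *(Errors on played arms).* Let $\zeta=\tau^{-1}\sum_tz_t(g_t-o_t-\langle z_t,\theta\rangle)$ and $\bar\delta^2=\tau^{-1}\sum_t\delta_t^2$. By (E4) and (5),
$$|\langle e,\zeta\rangle|\le\tfrac14e^\top Fe+C\ell/\tau+C\bar\delta^2,\qquad\|\zeta\|^2\le CB\ell^2/\tau+\Lambda\bar\delta^2 .$$
The updated error $e_+$ has norm at most $\|e-(Fe+\zeta)/\Lambda\|$. Using $F\preceq\frac\Lambda2I$, we obtain
$$\Lambda\|e_+\|^2\le\Lambda\|e\|^2-e^\top Fe+2|\langle e,\zeta\rangle|+2\|\zeta\|^2/\Lambda .$$
Summing over phases and applying (5) and (7) gives $\sum_je_j^\top F_je_j\lessapprox J\varepsilon^2$.

**Step (ii)** *(The matrix update).* Let $Y_j=\mathsf L_j(G_j-F_j)\mathsf L_j^\top/(8\Lambda)$. Since $\|\mathsf L_j\|^2\le2$, this is a difference of two positive semidefinite matrices of norm at most $1/4$. Hence
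$$\exp(Y_j)\preceq I+Y_j+Y_j^2\preceq I+\mathsf L_j(\tfrac32G_j-\tfrac12F_j)\mathsf L_j^\top/(8\Lambda).$$
By the Golden–Thompson inequality, the final matrix $W_+=\frac{r^2}{d+1}\exp(\sum_jY_j)$ satisfies
$$\operatorname{tr}W_+\le r^2+\frac1{8\Lambda}\sum_j\operatorname{tr}\big((\tfrac32G_j-\tfrac12F_j)V_j\big).$$
The fixed vector $u=(\theta-w^\circ,r)$ has $\|u\|^2\le2r^2$, and $\mathsf L_j^\top u=e_j$ for every $j$. Moreover,
$$\lambda_{\max}\Big(\sum_jY_j\Big)\le\log\frac{(d+1)\operatorname{tr}W_+}{r^2}\le\log(2d+2)+\frac{\operatorname{tr}W_+}{2r^2}.$$
Evaluating $u^\top(\sum_jY_j)u$ and combining these bounds gives
$$\sum_j\Big[e_j^\top G_je_j-\tfrac32\operatorname{tr}(G_jV_j)+\tfrac12\operatorname{tr}(F_jV_j)\Big]\le C\Lambda r^2\ell+\sum_je_j^\top F_je_j .$$
By (6), (7) and Step (i), we conclude that
$$\sum_jX_j^2+\sum_j\operatorname{tr}(F_jV_j)\lessapprox J\varepsilon^2.\tag{8}$$

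**Step (iii)** *(Errors not covered by the widths).* Let $\xi_t\geq0$ be the largest amount by which the error of a prediction $o_{i,t}+\langle z_{i,t},w\rangle$ exceeds $c_{i,t}$. By (5),
$$\xi_t\le\max_i\big(|\langle z_{i,t},e\rangle|-\Gamma\|z_{i,t}\|_V\big)_+.$$
A vector with $\|z\|_V>1$ contributes nothing, since $|\langle z,e\rangle|\le4r\sqrt B\le1$. For any other $z$, take the least level $s\ge\|z\|_V$. Then $s\le2\|z\|_V+1/n$ and $R_s\le X+s\sqrt{2/c_k}$. Therefore
$$|\langle z,e\rangle|-\Gamma\|z\|_V\le\Theta X+\Gamma/n+(|\langle z,e\rangle|-\Theta R_s)_+ .$$
The $Q$-integral of the last term over $\{\|z\|_V\le s\}$ is at most $R_s\Theta^{1-k}\le2r\sqrt\Lambda/B^2$. Summing this term over levels and arms gives $\tau^{-1}\sum_t\xi_t\lessapprox X+\varepsilon$ in each phase.

Now apply (5), (8) and Cauchy–Schwarz to both parities. Over the epoch we obtain
$$\sum_t\xi_t\lessapprox N\varepsilon,\qquad\sum_tc_t\lessapprox N\varepsilon+\sqrt{KN}.$$

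**Step (iv)** *(Regret).* Let $a$ and $a'$ be the two candidate arms in step 3. Either one has regret at most $\min\{4,\,2c_{a,t}+2c_{a',t}+2\xi_t\}$. The coin is fair, so the expected regret of the round is at most $8\,\mathbb E\min\{c_t,1\}+4\,\mathbb E\min\{\xi_t,1\}$.

The failure event and the leftover rounds contribute $O(J)$. Finally, $N\varepsilon\asymp(\bar\kappa B)^{3/8}\sqrt N$, and $(\bar\kappa B)^{3/8}\ge\sqrt K$. ∎

**Proof of Part (b) of Theorem 2.** It remains to treat the complex model. In Stage 1, the conditional expected regret of a round is at most
$$\Delta_{A_t}+\min\{1,\sqrt{2\rho_{\max}\log K}\,\|\theta^*\|\}.$$
By Lemma 6, this stage costs at most $C\ell^2(\sqrt K+\kappa^{1/2}d^{1/4})\sqrt n$. Since $\kappa\le B$ and $d\le B$, we have $\kappa^{1/2}d^{1/4}\le(\kappa B)^{3/8}$.

The cyclic rounds cost $O(\sqrt n)$, and Lemma 9 bounds each of the $O(\ell)$ epochs. Finally, $(\bar\kappa B)^{3/8}\le\sqrt B+(\kappa B)^{3/8}$. Choosing $k\ge C/\gamma$ completes the proof. ∎

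## 6 Discussion

For history-dependent contexts that stay diverse after selection, we have found the exponents that govern the cost of the sub-Gaussian condition number. Several questions remain.

- The upper bound loses a factor $B^\gamma$ and needs a large polynomial horizon. It also uses Gaussian noise, and the rule in Lemma 8 is not explicit. We do not know an efficient algorithm with this rate.
- The bounds match when $K\ge\kappa$ and $\rho_{\min}$ is about $1/d$. We have not determined the rate for fewer arms or for much smaller $\rho_{\min}$.
- As in [Jin26], the rule that generates the hard contexts is unknown to the learner and depends on $\theta^*$. Our proofs do not address a known rule.

## Appendix A: Omitted proof details

**Proof of Lemma 1.** For part (b), the vector $(s,x)$ has mean zero, covariance $I$ and squared norm at most $2d$. Also
$$\mathbb E\exp(v_0s+\langle v,x\rangle)\le\cosh(v_0)\exp(\|v\|^2),$$
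so it is $2$-sub-Gaussian.

For part (a), $z$ has covariance $I/d$ and is $(1/D)$-sub-Gaussian by (T5). This gives Assumption 1. We verify Assumption 2 conditionally on arbitrary values of $z_1,\dots,z_K$, which also covers $\alpha=\xi/2$.

The case $w=0$ is immediate, so rescale to $\|w\|=1$. Write $v=\lambda w+v'$ with $v'\perp w$, and put $t_i=\langle\xi_i,w\rangle$. The selected arm $a$ is a function of $t_1,\dots,t_K$. With $b_i=2m_i'+\langle z_i,v\rangle$, we have
$$4\,\mathbb E(m_a'+\langle v,\alpha_a\rangle)^2=\mathbb E(b_a+\lambda t_a)^2+\|v'\|^2\,\frac{\mathbb E(1-t_a^2)}{d-1}.$$
Choose $t_0=C\sqrt{\log d/d}$ so that $\mathbb P(\max_i|t_i|>t_0)\le1/4$. The second term is then at least $\|v'\|^2/(2d)$.

For the first term, let $\Delta=(d\log d)^{-1/2}$. The density $f(t)\propto(1-t^2)^{(d-3)/2}$ of $t_i$ satisfies $f(t+\Delta)\ge cf(t)$ for $|t|\le t_0$. Given the other $t_j$, the event $\{a=i\}$ is an upper half-line in $t_i$, so it is mapped into itself by $t\mapsto t+\Delta$. Since
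$$(b_i+\lambda t)^2+(b_i+\lambda(t+\Delta))^2\ge\lambda^2\Delta^2/2,$$
we obtain
$$\mathbb E\big[(b_i+\lambda t_i)^2\,\mathbb I\{a=i\}\big]\ge c\lambda^2\Delta^2\,\mathbb P(a=i,\ |t_i|\le t_0).$$
Summing over $i$ gives at least $c\lambda^2/(d\log d)$, as required. ∎

**Proof of Lemma 7.** Split the phase into $S=\lfloor\tau/n_0\rfloor$ windows of $n_0$ rounds. For window $s$, let $H_s=(2Bn_0)^{-1}\sum_t\phi_t\phi_t^\top$, so that $H_s\preceq I$. Let $\Pi$ extract the first $d$ coordinates. By (E1), on $\mathcal E$ every window satisfies $H_s\succeq\Pi^\top\Pi/(8B)$.

Starting from $D_0=0$, define
$$M_s=D_{s-1}+\Pi/S,\qquad D_s=M_s(I-H_s),\qquad a_t=\frac{M_s\phi_t}{2Bn_0}\quad\text{for $t$ in window }s.$$
If some window violates the lower bound on $H_s$, set $a_t=0$ in all later windows. Each $a_t$ is known before $\eta_t$ is drawn.

Fix a unit vector $v$ and put $v_s=M_s^\top v$. In a window that satisfies the lower bound,
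$$\|D_s^\top v\|^2-\|D_{s-1}^\top v\|^2\le\frac{2\|\Pi v_s\|}S-v_s^\top H_sv_s\le\frac{16B}{S^2}-\frac12v_s^\top H_sv_s .$$
Summing shows that $\|D_s\|^2\le16B/S$ and $\sum_sv_s^\top H_sv_s\le32B/S$ before the first violation. The violating window adds at most $\|v_s\|^2\le CB/S$. So in every case $\sum_ta_ta_t^\top\preceq\frac{\sigma^2}2I$, with $\sigma^2=C/\tau$.

Given the data, draw $\zeta\sim N(0,\frac{\sigma^2}2I-\sum_ta_ta_t^\top)$ and, independently, $\zeta'\sim N(0,\frac{\sigma^2}2I)$. Output
$$y=w^\circ+\sum_ta_t\big(g_t-\langle\phi_t,(w^\circ,\mu^\circ)\rangle\big)+\zeta+\zeta'.$$
For each $v$, the process $\exp\sum_t(\mathrm i\langle v,a_t\rangle\eta_t+\frac12\langle v,a_t\rangle^2)$ is a bounded martingale. Computing characteristic functions shows that
$$y^\circ=\theta+\sum_ta_t\eta_t+\zeta+\zeta'$$
has law exactly $N(\theta,\sigma^2I)$.

On $\mathcal E$ we have $\sum_sM_sH_s=\Pi-D_S$, so $y-y^\circ=-D_S(\theta-w^\circ,\mu-\mu^\circ)$. By (E3), its squared norm is at most $CB^9\ell^2/(\tau\sqrt n)\le\sigma^2/2$.

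This difference does not depend on $\zeta'$. A shift of $\zeta'$ of this size has a likelihood ratio with second moment at most $\exp(1)$. Cauchy–Schwarz over $\zeta'$, followed by Jensen's inequality, proves the claim. ∎

To prove Lemma 8 we need the following inequality. It says that after a weak Gaussian observation, high moments of $\langle z,e\rangle$ are controlled on average by posterior second moments.

**Lemma 10.** *Let $Q'$ be a finitely supported measure of mass at most one that satisfies (4). Let $e$ be random with $\|e\|\le2r$, and let $y=e+g/\sqrt\lambda$ with $g\sim N(0,I)$ independent of $e$. Put $v_y(z)=\mathbb E[\langle z,e\rangle^2\mid y]$. Then*
$$\mathbb E\int\langle z,e\rangle^k\,dQ'\le C_k\Big(\mathbb E\int v_y^{k/2}\,dQ'+\nu^k\Big),\qquad\text{where }\nu^2=(\lambda r^2)^{1/k}\frac{\sqrt{\Lambda B}}\lambda .$$

**Proof.** Consider a bounded random variable $Z$, with central moments $m_j$ and $k$th cumulant $\operatorname{cum}_k$. The difference $m_k-\operatorname{cum}_k$ is a fixed linear combination of products of at least two central moments. In each product the orders are at least $2$ and sum to $k$.

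By Hölder's inequality and log-convexity of absolute moments, each product is at most $m_2m_{k-2}\le m_2m_k^{1-2/k}$ in absolute value. Young's inequality gives $m_k\le2\operatorname{cum}_k+C_km_2^{k/2}$. Therefore
$$\mathbb EZ^k\le2^k\operatorname{cum}_k+C_k(\mathbb EZ^2)^{k/2}.$$
Apply this to the posterior law of $\langle z,e\rangle$. It remains to bound the average of the signed posterior cumulant $\operatorname{cum}_k(z,y)$.

Let $m(y)=\mathbb E[e\mid y]$. Tilting the posterior by $\exp(t\langle z,e\rangle)$ is the same as replacing $y$ by $y+tz/\lambda$. Hence
$$\operatorname{cum}_k(z,y)=\lambda^{-(k-1)}\langle\nabla^{k-1}m(y),z^{\otimes k}\rangle .$$
For fixed $e$, apply (T4) to the map $g\mapsto m(e+g/\sqrt\lambda)$, whose norm is at most $2r$. This gives
$$\|\mathbb E_g\nabla^{k-1}m(y)\|_F\le C_kr\lambda^{(k-1)/2}.$$
By (4),
$$\Big\|\int z^{\otimes k}dQ'\Big\|_F^2=\iint\langle z,z'\rangle^k\,dQ'(z)\,dQ'(z')\le(4\Lambda B)^{k/2}.$$
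Cauchy–Schwarz now yields
$$\Big|\mathbb E\int\operatorname{cum}_k(z,y)\,dQ'\Big|\le C_kr\lambda^{-(k-1)/2}(\Lambda B)^{k/4}=C_k\nu^k.\qquad∎$$

**Proof of Lemma 8.** From $y\sim N(e,\sigma^2I)$ we can form $m=\lceil C_k\ell\rceil$ independent samples of $N(e,I/\lambda)$, where $\lambda=1/(m\sigma^2)$. To do so, draw independent $g_i\sim N(0,I/\lambda)$ with average $\bar g$, and use $y+g_i-\bar g$. Since $\lambda r^2\le CB$, the quantity $\nu$ of Lemma 10 satisfies $\nu\lessapprox\varepsilon$.

Let $Q_s$ be the restriction of $Q$ to $\{\|z\|_V\le s\}$. Define the convex set
$$\mathcal A_s=\Big\{\int\psi(z)zz^\top dQ_s:\ \psi\ge0,\ \|\psi\|_{L_{k/(k-2)}(Q_s)}\le1\Big\}.$$
By Hölder's inequality, every $G\in\mathcal A_s$ satisfies
$$e^\top Ge\le R_s(e)^2,\qquad G\preceq\Lambda I,\qquad\operatorname{tr}G\le4B,\qquad\operatorname{tr}(GV)\le s^2.\tag{9}$$

**Step (i)** *(One scale).* Fix $s$ and $R\ge C_k\nu$. Suppose that the compact set
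$$\mathcal U=\{e:\|e\|\le2r,\ R\le R_s(e)\le2R\}$$
is nonempty, and take any prior on it. Write $\|v_y\|$ for the norm in $L_{k/2}(Q_s)$.

Lemma 10 gives $\mathbb E\|v_y\|^{k/2}\ge R^k/C_k$. Minkowski's inequality gives $\|v_y\|\le4R^2$. Hence $\mathbb E\|v_y\|\ge4aR^2$ for some $a\in(0,1]$ depending only on $k$. The choice $\psi=(v_y/\|v_y\|)^{k/2-1}$ defines a rule $G(y)\in\mathcal A_s$ with
$$\mathbb E\,e^\top G(y)e=\mathbb E\|v_y\|\ge4aR^2.$$

As the rule varies, the functions $e\mapsto\mathbb E[e^\top G(y)e\mid e]$ form a convex subset of $C(\mathcal U)$. Suppose none of them exceeded $2aR^2$ everywhere. Hahn–Banach separation would then give a prior under which all of them have mean at most $2aR^2$, contradicting the previous display.

So one rule exceeds $2aR^2$ in expectation for every $e\in\mathcal U$. By (9), it achieves $e^\top Ge\ge aR^2\ge aR_s(e)^2/4$ with probability at least $a/4$.

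**Step (ii)** *(A list).* Run these rules on $m-2$ of the samples, for every level $s$ and for the $O(\ell)$ doubling values of $R$ between $C_k\nu$ and $2r\sqrt\Lambda$. Add the zero matrix to the list of outputs. With probability at least $1-n^{-9}$, for every $s$ the list contains some $G\in\mathcal A_s$ with
$$e^\top Ge\ge aR_s(e)^2/4-C_k\nu^2.$$

**Step (iii)** *(Selection).* Let $y',y''$ be the two unused samples. By (9), $\|G\|_F\le2\sqrt{\Lambda B}$. Also $\|Ge\|^2\le\|G\|_F\,e^\top Ge$. Gaussian tail bounds show that, with probability at least $1-n^{-9}$, every listed $G$ satisfies
$$|y'^\top Gy''-e^\top Ge|\le C\sqrt{\ell/\lambda}\,\|Ge\|+C\ell\|G\|_F/\lambda\le\tfrac12e^\top Ge+\omega,$$
where $\omega=C\ell\sqrt{\Lambda B}/\lambda\lessapprox\varepsilon^2$.

Output the listed matrix $\hat G$ that maximizes $y'^\top Gy''-3\operatorname{tr}(GV)$. For every listed $G$, including zero, we then have
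$$e^\top\hat Ge-2\operatorname{tr}(\hat GV)\ge\tfrac13e^\top Ge-2\operatorname{tr}(GV)-2\omega.$$
Together with Step (ii) and (9), this proves (6) with $c_k=a/12$. ∎

## Appendix B: Concentration inequalities and technical results

**(T1)** [Pin94] Consider $m$ martingale differences in a Hilbert space, each of norm at most $b$. Their sum has norm at least $u$ with probability at most $2\exp(-u^2/(2mb^2))$.

**(T2)** [Fre75] Consider real martingale differences bounded by $b$, with total conditional variance at most $v$. Their sum has absolute value at least $u$ with probability at most $2\exp(-u^2/(2v+2bu/3))$.

**(T3)** [AYPS11, Theorem 2] Let $g_t=\langle\phi_t,\vartheta\rangle+\eta_t$, with predictable $\phi_t$ and conditionally $1$-sub-Gaussian noise. Let $V_t=I+\sum_{s\le t}\phi_s\phi_s^\top$. With probability at least $1-\delta$, the ridge estimate satisfies, for all $t$,
$$\|\hat\vartheta_t-\vartheta\|_{V_t}\le\sqrt{2\log(\det(V_t)^{1/2}/\delta)}+\|\vartheta\|.$$

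**(T4)** (Parseval's identity for Hermite expansions.) If $f$ is a vector-valued function that is bounded together with each of its derivatives, and $g\sim N(0,I)$, then $\sum_{j\ge0}\|\mathbb E\nabla^jf(g)\|_F^2/j!=\mathbb E\|f(g)\|^2$.

**(T5)** A uniform unit vector $\xi\in\mathbb R^m$ is $(1/m)$-sub-Gaussian, and $\mathbb P(\langle\xi,v\rangle\ge\|v\|/(2\sqrt m))\ge c$. If $\pi$ is $\rho$-sub-Gaussian, the Donsker–Varadhan formula shows that the mean of any law $\pi'$ has squared norm at most $2\rho\,\mathrm{KL}(\pi'\|\pi)$.
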